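# Learning with a Social Prior Whose Links Are Independent and Hidden

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social prior speeds up learning by tying together the weights of related features. In the mixture version proposed for large social networks, each link is present with a small probability, and the learner is not told which links are present. We bound the cost of this ignorance on every graph and for every fixed sequence of activated features. We assume that the links are independent with known laws, and that the weights are Gaussian given the links.

The benchmark is the regret $\Gamma$ of an oracle that knows all the links, in the model where each uncertain link is also dropped with probability $\varepsilon$. For real-valued responses with Gaussian noise, the optimal regret without knowing the links is at most $2\Gamma/\varepsilon$, whatever the size, degrees or skew. In general, no constant factor is possible without dropping links.

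With $n$ features, one of them active per example, we give a learner whose regret is $O((1+\Gamma)/\varepsilon^2)$ times two logarithmic factors. It uses $O(\log n)$ operations per example after polynomial preprocessing. The upper bounds also hold for probit clicks, with the same real-valued benchmark.

**Categories and Subject Descriptors:** I.2.6 [Learning]: Parameter Learning

**Keywords:** Social Prior, Mixture Model, Regret, Random Spanning Tree

## 1. INTRODUCTION

A social network poses two difficulties for a learner. Most of its links may be irrelevant to the prediction problem. Also, most of its users have supplied no data at the time when help is most needed.

Consider learning one weight for each of $n$ users from $m$ examples, where $m$ may be far below $n$. Chakrabarti and Herbrich [6] observed that strong Gaussian ties along all friendships force tiny prior variances when degrees are large. They proposed MixturePrior, in which each link is present at random and a user keeps about $k$ links. They gave approximate message-passing updates and reported faster learning.

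This leaves open how fast one can learn under such a prior. An oracle that knew the links would face an ordinary Gaussian problem. The standard bound for a learner that does not know them adds the entropy of the links to the oracle's regret. On a $\Delta$-regular graph this is about $\frac{nk}{2}\log\frac{\Delta}{k}$, so the bound says nothing until there are more examples than users. The exact posterior is also a mixture of exponentially many components.

We show that the entropy does not have to be paid and that the posterior does not have to be computed. Write $\Gamma(\theta)$ for the oracle's regret on real-valued responses when each uncertain link survives with probability $\theta$. For independent links and a fixed sequence of users, we prove the following.

(1) Hidden links are cheap. The optimal regret on real-valued responses lies between $\Gamma(1)$ and $2\Gamma(1-\varepsilon)/\varepsilon$ (Theorem 1). In particular, it is at most four times the regret of an oracle in the model with half the links.

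(2) Given the prior, and with one active weight per example, a simple learner has regret $O((1+\Gamma(1-\varepsilon))/\varepsilon^2)$ times two logarithms (Theorem 3). Its time per example does not depend on the degrees. For real-valued responses it is optimal up to polylogarithmic factors and terms, outside a small set of link densities (Corollary 2).

(3) The same learner has an additive guarantee against the exact MixturePrior posterior on every fixed sequence of responses (Theorem 2).

(4) With no probabilistic model, the method competes with all weights that are smooth away from an unknown set of broken links, at all smoothing strengths at once (Theorem 4).

Section 2 reviews earlier work. Section 3 sets up the problem and shows which assumptions are needed. Section 4 presents the learner and the proofs, Section 5 gives the worst-case result, and Section 6 concludes.

## 2. RELATED WORK

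Earlier work falls into three groups.

**Learning on graphs.** When the links are known, Laplacian kernels give online guarantees [12], and Gaussian priors have log-determinant regret bounds [14]. For labelings with small cuts, Herbster, Lever and Pontil [11] list the vertices in depth-first order. Cesa-Bianchi et al. [5] do this on a random spanning tree and obtain bounds in terms of the resistance-weighted cut. Herbster and Robinson [13] predict with a binary tree of intervals on that list. Related denoising results are in [9, 18, 21].

Our passage from a tree to a line is borrowed from this work. Its cut bounds charge for links across which the weights differ, whether or not any example falls near them. Under MixturePrior the weights differ across every link, and we need a bound that scales with the oracle's regret.

**Inference with mixture links.** Links that can break go back to the weak membrane model [3]. Mixtures of Gaussian fields are studied in [2, 20]. El Alaoui and Montanari [8] show that local algorithms are asymptotically optimal on amenable graphs with side information. Liu and Yin [15] give subexponential algorithms for Boolean log-supermodular models. Social networks need not be amenable, and mixture links are not log-supermodular. We know of no earlier comparison with the link oracle that holds on all graphs.

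**Tools.** Lemma 3 is known from work on random forests [1, 19]. We also use the negative association of spanning trees [10, 16] and context-tree weighting [22]. Lemma 1 combines tensorization of entropy with the Margulis–Russo formula [4]. Lemma 5 is a one-sided form of Marton's sequential coupling [17].

## 3. SETTING AND EXPLORATORY ANALYSIS

Let $G$ be a finite graph on $V\cup\{0\}$, where $V$ is the set of $n$ users and the extra vertex has weight $w_0=0$. Each link $e$ has a random *strength* $c_e\ge0$. The strengths are independent, each takes finitely many values, and their joint law is $P$.

The least possible value of $c_e$ is its *floor*. We assume that the links with positive floors connect $G$. Given $c$,

$$
w\sim\mathcal N(0,A_c^{-1}),\qquad w^\top A_c\,w=\sum_{e=uv}c_e(w_u-w_v)^2. \tag{1}
$$

Let $\phi^2$ be an upper bound on the variance of every weight when all links are at their floors.

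In MixturePrior, each user is linked to $0$ with fixed strength $1/\phi^2$. A friendship has strength $0$ with probability $\pi_{uv}$ and strength $1/\sigma_{sp}^2$ otherwise. The SocialPrior and ShadowPrior models of [6] have deterministic strengths. That paper also writes its prior as a normalized product of mixture factors. This form makes the links dependent, and we do not treat it.

Fix any sequence of users $u_1,\dots,u_m$ with $m\ge1$. Let $N_v$ count the appearances of $v$, and put $N=\mathrm{diag}(N_v)$. The response $y_t$ is one of the following:

- a *real value* $Y_t=w_{u_t}+g_t$, with independent standard normal noise $g_t$;
- a *click* $\mathrm{sign}(Y_t)$, which is the probit model of [6] with unit scale.

Let $f(x)=\sum_v f_v(x_v)$ be the negative log-likelihood of the responses under weights $x$. In both cases

$$
0\le f_v''\le N_v. \tag{2}
$$

For clicks, this holds because $-(\log\Phi)''$ equals one minus the variance of a truncated standard normal, and so lies in $(0,1)$.

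A learner sees $u_t$, predicts a distribution for $y_t$, and then sees $y_t$. Its $\mathrm{Loss}$ is its total logarithmic loss, and its *regret* is $\mathbb E[\mathrm{Loss}-f(w)]$.

The *thinned* prior $P_\theta$ draws $c$ from $P$ and then resets each link to its floor independently with probability $1-\theta$. Write $Y=Xw+g$, where $X$ is the design matrix, and put

$$
\gamma(c)=\tfrac12\log\det(\mathrm{Id}+XA_c^{-1}X^\top)=\tfrac12\log\det(\mathrm{Id}+A_c^{-1}N).
$$

Under $P_\theta$, define the mutual informations

$$
\Gamma(\theta)=I(w;Y\mid c)=\mathbb E\gamma(c),\qquad R(\theta)=I(w;Y),\qquad D(\theta)=I(c;Y).
$$

The Bayes predictor minimizes expected logarithmic loss [7]. For real values, $R$ is therefore the least regret of any learner, and $\Gamma$ is the least regret of an oracle that is told $c$. The chain rule gives $R=\Gamma+D$, so $D$ is the price of the hidden links. Since $\gamma$ is non-increasing in each strength, $\Gamma$ is a non-increasing polynomial on $[0,1]$.

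Two examples show what a comparison of $R$ with $\Gamma$ must assume.

**Independence matters.** Take a complete graph with $n$ even and $\phi^2=n$. Split the users into two random equal halves, and join each half by a path of rigid links ($\sigma_{sp}\to0$). Every user has at most two friendship links, and the halves have independent $\mathcal N(0,2)$ weights.

Present $m\le n/4$ distinct users. The oracle's regret is at most $\log(1+m)$. Now tell a learner both weights and the halves of all earlier users. The next user still lies in either half with probability at least $1/3$. Each round costs a positive constant, so the regret is $\Omega(m)$.

**Thinning matters.** Take one user and one example, and let $r=\log^2(1/\delta)$ for small $\delta$. Give the link to $0$ strength $1/r$ with probability $\delta$, and strength $1/\delta$ otherwise. Then $\Gamma(1)=O(\delta\log\log(1/\delta))$.

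The event $|Y|\ge\sqrt r$ has probability above $0.3$ given the weak link, and at most $2\delta$ overall. Applying data processing to this event gives

$$
D(1)\ge\delta\left(0.3\log\tfrac1{2\delta}-\log2\right).
$$

Hence $R(1)/\Gamma(1)$ is unbounded.

## 4. PROPOSED METHOD

The learner is given the prior, a number $\varepsilon\in(0,1)$, and a set $U\subseteq V$ containing every user who will appear. The choice $U=V$ is always allowed. Before seeing any responses, it does the following.

1. Draw strengths $c'$ from $P_{1-\varepsilon}$, independently of the true strengths.
2. Draw a spanning tree $T$ of $G$ with probability proportional to $\prod_{e\in T}c'_e$.
3. List $U$ in the order of first visit by a depth-first search of $T$.

It then halves the list recursively, which gives a binary tree of intervals of depth $\lceil\log_2|U|\rceil$. Each interval $J$ pools the responses of its users. After $j$ such responses, it predicts as follows.

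- For clicks, it predicts a click with probability $(\text{clicks so far}+1)/(j+2)$.
- For real values, it uses the standard Cauchy density if $j=0$. Otherwise it uses $\mathcal N(\bar y,1+1/j)$, where $\bar y$ is the mean so far.

Let $p_J$ be the product of the probabilities or densities that $J$ has assigned to its responses. Put $W_J=p_J$ if $J$ is a single user, and otherwise

$$
W_J=\tfrac12p_J+\tfrac12W_{J'}W_{J''}, \tag{3}
$$

where $J'$ and $J''$ are its halves. Then $W_U$ is a mixture of sequential predictors, one for each pruning of the binary tree. The learner predicts with this mixture, so $\mathrm{Loss}=-\log W_U$. We call it LinePrior.

We first bound the optimal regret and then analyze this learner.

### 4.1 Analysis of MixturePrior

**LEMMA 1.** *For $0<\theta\le1$, we have $D(\theta)\le-\theta\,\Gamma'(\theta)$.*

**PROOF.** Order the links, and let $c_{-e}$ denote all strengths except $c_e$. By the chain rule and independence,

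$$
I(c;Y)=\sum_eI(c_e;Y,c_{<e})\le\sum_eI(c_e;Y,c_{-e})=\sum_eI(c_e;Y\mid c_{-e}).
$$

Given $c$, the vector $Y$ is centered Gaussian with covariance $\Sigma_c=\mathrm{Id}+XA_c^{-1}X^\top$. Let $c^e$ be $c$ with link $e$ reset to its floor. Then $\Sigma_c\preceq\Sigma_{c^e}$, so

$$
\mathrm{KL}\big(\mathcal N(0,\Sigma_c)\,\|\,\mathcal N(0,\Sigma_{c^e})\big)
=\tfrac12\big(\mathrm{tr}\,\Sigma_{c^e}^{-1}\Sigma_c-m\big)+\gamma(c^e)-\gamma(c)
\le\gamma(c^e)-\gamma(c).
$$

Mutual information is at most the average divergence from any fixed reference law. The law $\mathcal N(0,\Sigma_{c^e})$ depends only on $c_{-e}$, so

$$
D(\theta)\le\sum_e\mathbb E[\gamma(c^e)-\gamma(c)].
$$

Now give each link its own survival probability $\theta_e$. Then $\mathbb E\gamma(c)$ is affine in $\theta_e$ and equals $\mathbb E\gamma(c^e)$ at $\theta_e=0$. The term for $e$ is thus $-\theta_e\,\partial\,\mathbb E\gamma/\partial\theta_e$. At $\theta_e=\theta$, these terms sum to $-\theta\Gamma'(\theta)$. □

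The derivative can be large at a percolation threshold. The next lemma lets us move to a nearby density.

**LEMMA 2.** *For $0<\theta\le1$, we have $R(1)\le2R(\theta)$.*

**PROOF.** Draw $c$ from $P$ and thin it to get $\tilde c\le c$ with law $P_\theta$. Given both, draw independent vectors

$$
w\sim\mathcal N(0,A_c^{-1}),\qquad \xi\sim\mathcal N(0,A_{\tilde c}^{-1}-A_c^{-1}).
$$

Each of $w^\pm=w\pm\xi$ has the law of the weights under $P_\theta$.

Put $Y^\pm=Xw^\pm+\sqrt2\,g^\pm$, with independent standard normal vectors $g^\pm$. The pair $w=(w^++w^-)/2$, $Y=(Y^++Y^-)/2$ has the original joint law. Data processing and independence of the two noises give

$$
R(1)\le I(w^+,w^-;Y^+,Y^-)\le I(w^+;Y^+)+I(w^-;Y^-).
$$

Each term is at most $R(\theta)$, because extra noise cannot increase information. □

**THEOREM 1.** *For independent links, any fixed design matrix $X$, and $0<\varepsilon<1$,*

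$$
\Gamma(1)\le R(1)\le2\Gamma(1)+\frac2\varepsilon\big(\Gamma(1-\varepsilon)-\Gamma(1)\big)\le\frac2\varepsilon\,\Gamma(1-\varepsilon).
$$

**PROOF.** Neither lemma used the form of $X$. By Lemma 1,

$$
\frac{R(\theta)}{\theta^2}\le\frac{\Gamma(\theta)-\theta\Gamma'(\theta)}{\theta^2}=-\frac{d}{d\theta}\frac{\Gamma(\theta)}\theta.
$$

Integrating over $[1-\varepsilon,1]$ and using Lemma 2,

$$
\frac{R(1)}2\cdot\frac\varepsilon{1-\varepsilon}\le\frac{\Gamma(1-\varepsilon)}{1-\varepsilon}-\Gamma(1).
$$

This rearranges to the upper bound. The lower bound is $D(1)\ge0$. □

**INTUITION.** The data can reveal a link only to the extent that removing it would hurt the oracle. If many links matter in this way, then dropping a random $\varepsilon$ fraction of them raises the oracle's regret in proportion.

### 4.2 From a Network to a Line

In this subsection, $K$ is a finite graph with fixed positive strengths and Laplacian $L$. If $K$ is connected, its *random spanning tree* $T(K)$ is drawn in proportion to the product of strengths.

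We use the following known fact.

**Domination [10; 16, Chapters 4 and 10].** *If deleting a set $B$ of links leaves $K$ connected, then the trees can be coupled so that $T(K)\setminus B\subseteq T(K\setminus B)$.*

Let $M$ be a positive diagonal matrix, and write $\|a\|_M^2=a^\top Ma$. Form $K^+$ by joining a new vertex $\rho$ to every $v$ with strength $M_v$. Deleting $\rho$ from $T(K^+)$ leaves a spanning forest $F(K)$.

For a forest $F$, let $\Pi_F$ replace a vector by its $M$-weighted mean on each tree. Put $S=(L+M)^{-1}M$.

**LEMMA 3 ([1, 19]).** *The forest $F=F(K)$ has $\mathrm{tr}\,S$ trees in expectation. For every vector $a$,*

$$
\mathbb E\|a-\Pi_Fa\|_M^2=\min_w\left\{\|a-w\|_M^2+w^\top Lw\right\}.
$$

**PROOF.** Call the vertex of a tree that was joined to $\rho$ its root. By Wilson's algorithm [23], the root of $v$ has the law of the last vertex that a random walk from $v$ visits before hitting $\rho$. Conditioning on the first step shows that the matrix of these probabilities solves $(L+M)S=M$. The expected number of roots is therefore $\mathrm{tr}\,S$.

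Given $F$, the root of each tree is distributed in proportion to $M$, so $\mathbb E\Pi_F=S$. Since $\Pi_F$ is an orthogonal projection for $\|\cdot\|_M$, the left side equals $a^\top M(\mathrm{Id}-S)a$. This is the value of the right side at its minimizer $w=Sa$. □

For a vector $x$, let $\mathrm{ch}(x)$ count the consecutive pairs in the depth-first list at which $x$ changes value. Restricting the list to $U$ cannot increase this count.

**LEMMA 4.** *Let $K$ be connected and let $T=T(K)$. Suppose $f=\sum_vf_v$ with $f_v''\le M_v$. For every vector $w$ and every set $B$ of links, there is a random vector $x$, coupled with $T$, such that*

$$
\mathbb Ef(x)\le f(w)+\tfrac12\sum_{e=uv\notin B}c_e(w_u-w_v)^2,
$$

$$
\mathbb E\,\mathrm{ch}(x)\le2(\mathrm{tr}\,S-1)+2\sum_{e\in B}\Pr(e\in T).
$$

**PROOF.** Apply Domination to $K^+$ twice. Deleting all but one of the links at $\rho$ couples $F_0=F(K)$ with $T$ so that $F_0\subseteq T$. Deleting $B$ couples $F_0$ with $F=F(K\setminus B)$ so that $F_0\setminus B\subseteq F$. Join the two couplings along $F_0$.

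Put $a_v=w_v-f_v'(w_v)/M_v$. The curvature bound gives, for all $x$,

$$
f(x)\le f(w)+\tfrac12\|a-x\|_M^2-\tfrac12\|a-w\|_M^2.
$$

Take $x=\Pi_Fa$. Lemma 3 for $K\setminus B$, with $w$ as a candidate in the minimum, gives the first claim.

The vector $x$ is constant across every link of $F_0\setminus B$. The number of other links in $T$ is

$$
(\text{number of trees in }F_0)-1+|F_0\cap B|.
$$

A depth-first tour crosses each link twice, and the list is a subsequence of the tour. So $\mathrm{ch}(x)$ is at most twice this number. Lemma 3 and $F_0\subseteq T$ give the second claim. □

The law of $T$ does not depend on $M$, $B$ or $w$. The learner can therefore draw it without knowing the skew or the broken links.

### 4.3 Guessing the Links

The learner's strengths $c'$ are independent of the truth, and the two may share almost no friendship links. However, it is enough that $c'$ be nearly dominated by some configuration that explains the data.

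**LEMMA 5.** *For every law $Q$ with $\mathrm{KL}(Q\|P)<\infty$, there is a coupling of $c'\sim P_{1-\varepsilon}$ and $c\sim Q$ such that*

$$
\mathbb E\,|\{e:c'_e>c_e\}|\le\frac{\mathrm{KL}(Q\|P)}{2\varepsilon}.
$$

**PROOF.** Draw the links in order. At link $e$, let $p$ be its law under $P$, and let $q$ be its law under $Q$ given $c_{<e}$.

The law of $c'_e$ is $(1-\varepsilon)p$ plus mass $\varepsilon$ at the floor. Set $c'_e=c_e$ on the common mass $\min\{(1-\varepsilon)p,q\}$, and couple the remainder arbitrarily. This gives the required laws for $c'$ and $c$.

The floor never exceeds $c_e$. So, with $\Omega=\{s:(1-\varepsilon)p(s)>q(s)\}$, the conditional probability of $c'_e>c_e$ is at most $(1-\varepsilon)p(\Omega)-q(\Omega)$. The variational formula for divergence, with test function $-2\varepsilon\mathbf 1_\Omega$, gives

$$
\begin{aligned}
\mathrm{KL}(q\|p)&\ge-2\varepsilon\,q(\Omega)-\log\big(1-(1-e^{-2\varepsilon})p(\Omega)\big)\\
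&\ge2\varepsilon\big((1-\varepsilon)p(\Omega)-q(\Omega)\big).
\end{aligned}
$$

Here we used $-\log(1-s)\ge s$ and $1-e^{-2\varepsilon}\ge2\varepsilon(1-\varepsilon)$. Take expectations and sum over $e$ by the chain rule. □

Let $\mathrm{Loss}_c=-\log\mathbb E_{w\sim\mathcal N(0,A_c^{-1})}e^{-f(w)}$ be the loss of exact Bayesian prediction with strengths $c$.

**LEMMA 6.** *Fix the responses, a law $Q$ as in Lemma 5, and $\eta>0$. There is a random vector $x$, coupled with the learner's $(c',T)$, such that*

$$
\mathbb Ef(x)\le\mathbb E_{c\sim Q}\mathrm{Loss}_c,\qquad
\mathbb E\,\mathrm{ch}(x)\le4\Gamma(1-\varepsilon)+\frac{\mathrm{KL}(Q\|P)}\varepsilon+\eta.
$$

**PROOF.** Couple $c'$ and $c$ by Lemma 5, and condition on both. Let $\hat w$ minimize $f(w)+\frac12w^\top A_cw$. Since $\nabla f(\hat w)=-A_c\hat w$, convexity gives

$$
f(w)\ge f(\hat w)-\hat w^\top A_c(w-\hat w).
$$

Integrating $e^{-f(w)}$ against the Gaussian prior yields

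$$
f(\hat w)+\tfrac12\hat w^\top A_c\hat w\le\mathrm{Loss}_c. \tag{4}
$$

Apply Lemma 4 to the network on $V\cup\{0\}$ with strengths $c'$, omitting links of strength zero. Use the vector $\hat w$ with $\hat w_0=0$, and the set $B=\{e:c'_e>c_e\}$. Put $f_0=0$, $N_0=0$ and $M_v=N_v+\kappa$ for a small $\kappa>0$, which is allowed by (2). Off $B$ we have $c'_e\le c_e$, so (4) gives the first claim.

It remains to bound $\mathrm{tr}\,S$. Let $M_V$ be the restriction of $M$ to $V$. By block inversion, $(L+M)^{-1}$ is $(A_{c'}+M_V)^{-1}$, padded with zeros, plus a positive semidefinite matrix $H$ of rank one. We have

$$
M^{1/2}HM^{1/2}\preceq M^{1/2}(L+M)^{-1}M^{1/2}\preceq\mathrm{Id},
$$

so $\mathrm{tr}\,HM\le1$. Hence

$$
\mathrm{tr}\,S-1\le\mathrm{tr}\,(A_{c'}+M_V)^{-1}M_V.
$$

Let $\lambda_i\ge0$ be the eigenvalues of $A_{c'}^{-1}N$. As $\kappa\to0$, the right side tends to

$$
\sum_i\frac{\lambda_i}{1+\lambda_i}\le\sum_i\log(1+\lambda_i)=2\gamma(c').
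$$

There are finitely many $c'$, so one small $\kappa$ gives $\mathbb E[\mathrm{ch}(x)\mid c',c]\le4\gamma(c')+2|B|+\eta$ for all of them. Average and use Lemma 5. □

### 4.4 Learning on the Line

Put $Z=\sum_t(1+y_t^2)$, which equals $2m$ for clicks. For $b\ge1$ define

$$
\Psi(b,z)=b\left(3+\log_2^+\frac{|U|}b\right)\left(3+2\log\Big(1+\frac zb\Big)\right),
$$

where $\log_2^+=\max(0,\log_2)$.

**LEMMA 7.** *Let the list, the responses and a vector $x$ have any joint law with $\mathbb E\,\mathrm{ch}(x)\le b$ and $\mathbb EZ\le z$, where $b\ge1$. Then the predictor (3) satisfies*

$$
\mathbb E[\mathrm{Loss}-f(x)]\le\Psi(b,z).
$$

**PROOF.** Consider an interval $J$ with $j\ge1$ responses, and let $Z_J$ be their contribution to $Z$. We compare $-\log p_J$ with the loss of the best constant weight.

For clicks, the excess is at most $\log(j+1)$, the standard bound for Laplace's rule. For real values, the Gaussian predictions multiply to

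$$
(2\pi)^{-(j-1)/2}j^{-1/2}e^{-\mathrm{RSS}/2},
$$

where $\mathrm{RSS}$ is the sum of squared deviations from the mean. The excess is then $\frac12\log\frac\pi2+\frac12\log j+\log(1+y^2)$, where $y$ is the first response. In both cases it is at most $1+2\log(1+Z_J)$.

Prune the binary tree by splitting exactly those intervals on which $x$ is not constant. If this leaves $q$ intervals, the pruning has weight at least $2^{-(2q-1)}$ in (3). By concavity of the logarithm,

$$
\mathrm{Loss}-f(x)\le q\big(3+2\log(1+Z/q)\big). \tag{5}
$$

At depth $i$, at most $\min(2^i,\mathrm{ch}(x))$ intervals are split, and splits occur only when $2^i<|U|$. Hence

$$
\mathbb Eq\le1+\sum_{i:\,2^i<|U|}\min(2^i,b)\le b\left(3+\log_2^+\frac{|U|}b\right).
$$

The last step holds because the terms with $2^i\le b$ sum to at most $2b-1$, and there are at most $1+\log_2^+(|U|/b)$ others. The right side of (5) is jointly concave and increasing in $(q,Z)$, so Jensen's inequality completes the proof. □

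### 4.5 The Regret of LinePrior

Let $\mathrm{Loss}_{\rm Bayes}=-\log\mathbb E_{c\sim P}e^{-\mathrm{Loss}_c}$ be the loss of exact Bayesian prediction under the mixture.

**THEOREM 2.** *Fix any sequence of users and responses, real or clicks. Let $Q$ be the exact posterior of the links after this sequence. In expectation over the learner's randomness,*

$$
\mathbb E\,\mathrm{Loss}\le\mathrm{Loss}_{\rm Bayes}+\Psi\left(1+4\Gamma(1-\varepsilon)+\frac{\mathrm{KL}(Q\|P)}\varepsilon,\ Z\right).
$$

**PROOF.** Bayes' rule gives $\mathrm{Loss}_{\rm Bayes}=\mathbb E_Q\mathrm{Loss}_c+\mathrm{KL}(Q\|P)$. Apply Lemma 6 with $\eta=1$, and then Lemma 7. □

When the data come from the model, Theorem 1 controls the divergence term.

**THEOREM 3.** *Let the links be independent and the weights follow (1). Fix any sequence of users, with one active weight per example. For real values or clicks, the regret of LinePrior is at most*

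$$
\Gamma(1)+\Psi\left(1+\frac{6\,\Gamma(1-\varepsilon)}{\varepsilon^2},\ z\right),
$$

*where $z=m(2+\phi^2)$ for real values and $z=2m$ for clicks.*

**PROOF.** For each response sequence $y$, apply Lemma 6 with $\eta=1$ and with $Q$ the posterior of $c$. The law of $(c',T)$ is the same for every $y$, so the learner's randomness remains independent of the data.

Now average over $y$. The pair $(c,y)$ has its true joint law, so

$$
\mathbb Ef(x)-\mathbb Ef(w)\le I(w;y\mid c)\le\Gamma(1).
$$

By Theorem 1,

$$
\mathbb E\,\mathrm{KL}(Q\|P)=I(c;y)\le D(1)\le R(1)\le\frac2\varepsilon\,\Gamma(1-\varepsilon).
$$

For clicks, both displays use data processing, since $y$ is a function of $Y$. Therefore

$$
\mathbb E\,\mathrm{ch}(x)\le1+\left(4+\frac2{\varepsilon^2}\right)\Gamma(1-\varepsilon)\le1+\frac{6\,\Gamma(1-\varepsilon)}{\varepsilon^2}.
$$

Every weight has variance at most $\phi^2$, so $\mathbb EZ\le z$. Lemma 7 gives the result. □

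If the learner is told which users will appear, the size of the network drops out of the comparison.

**COROLLARY 1.** *In the setting of Theorem 3, let $U$ be the set of users who appear, and take $\varepsilon=1/2$. If $r=(1+\Gamma(1/2))/m\le1/2$, the regret per example is*

$$
O\left(r\,\log\frac1r\,\log\frac{2+\phi^2}r\right)
$$

*for real values, and $O(r\log^2(1/r))$ for clicks. The constants are absolute.*

**PROOF.** We have $|U|\le m$ and $\Gamma(1)\le rm$. The first argument of $\Psi$ lies between $rm$ and $24rm$. □

Thus, for clicks, LinePrior has vanishing regret per example whenever the real-valued oracle with half the links does and $m\to\infty$. This holds however small $m/n$ may be.

At most link densities, the thinning can also be removed from the benchmark. Put $\Lambda=1+\log(1+\Gamma(0))$. Hadamard's inequality gives $\Gamma(0)\le\frac m2\log(1+\phi^2)$, so $\Lambda$ is logarithmic in $m$.

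**COROLLARY 2.** *Fix the graph, the prior $P$, the sequence of users, and $0<\delta\le1$. Put $\varepsilon=1-e^{-\delta/\Lambda}$. For all $s\ge0$ outside a set of Lebesgue measure at most $\delta$, LinePrior for the prior $P_\theta$ with $\theta=e^{-s}$ has regret*

$$
O\left(\frac{\Lambda^2}{\delta^2}\,\log(2|U|)\,\log\big(m(2+\phi^2)\big)\right)\cdot\big(1+\Gamma(\theta)\big).
$$

*For real values, every learner has regret at least $\Gamma(\theta)$, even if it is told the links.*

**PROOF.** The function $h(s)=\log(1+\Gamma(e^{-s}))$ is non-decreasing with values in $[0,\Lambda]$. With $\tau=\delta/\Lambda$,

$$
\int_0^\infty\big(h(s+\tau)-h(s)\big)\,ds\le\tau\Lambda=\delta.
$$

Outside a set of measure $\delta$, the integrand is at most $1$. There we have $1+\Gamma((1-\varepsilon)\theta)\le e\,(1+\Gamma(\theta))$. Thinning $P_\theta$ gives $P_{(1-\varepsilon)\theta}$, and $\varepsilon\ge\tau/2$, so Theorem 3 gives the upper bound. The lower bound is the optimality of the Bayes predictor given $c$. □

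### 4.6 Implementation Details

The tree can be drawn exactly in polynomial time by deciding its links one at a time with the matrix-tree theorem. The graph can then be discarded.

Each interval stores a count, a sum, $p_J$ and $W_J$. An example affects only the intervals that contain its user. Prediction and training therefore take $O(\log n)$ arithmetic operations and elementary function evaluations, with $O(|U|)$ stored numbers. By comparison, the updates in [6] visit every friend of the active user.

## 5. BROADER APPLICATIONS

Lemma 4 makes no assumption about how the weights arise. It therefore gives a worst-case guarantee for any similarity graph, such as a grid of histogram bins or a graph of overlapping decision-tree leaves.

Let $K$ be a connected weighted graph on the features, with Laplacian $L$ and effective resistances $R_e$. Run the predictor (3) on the depth-first list of $T(K)$. For $\lambda>0$, put $d_\lambda=\mathrm{tr}\,(\lambda L+N)^{-1}N$.

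**THEOREM 4.** *Fix any sequence of examples with one active feature each. For every vector $w$, every set $B$ of links and every $\lambda>0$,*

$$
\mathbb E\,\mathrm{Loss}\le f(w)+\frac\lambda2\sum_{e=uv\notin B}c_e(w_u-w_v)^2+\Psi\left(2d_\lambda+2\sum_{e\in B}c_eR_e,\ Z\right).
$$

**PROOF.** Multiplying all strengths by $\lambda$ leaves the law of $T(K)$ unchanged, and Kirchhoff's formula gives $\Pr(e\in T)=c_eR_e$ [16]. Apply Lemma 4 with $M=N+\kappa\,\mathrm{Id}$, where $\kappa$ is small enough that $\mathrm{tr}\,S-1\le d_\lambda$.

The matrix defining $d_\lambda$ has nonnegative eigenvalues and fixes the constant vector, so $d_\lambda\ge1$. Lemma 7 then applies. □

With $B$ empty, this is a bound of the Gaussian-process type [14], up to logarithms, for all smoothing strengths at once. With $B$ the cut of $w$ and $\lambda\to\infty$, it is a resistance-weighted cut bound of the type in [5]. Between these cases it covers weights that drift within regions and jump between them. The learner needs to know neither $B$ nor $\lambda$.

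## 6. CONCLUSIONS

When the links of a social prior are independent, learning does not have to wait until they are identified. On every graph, the optimal regret is at most a constant times that of an oracle in the model with a fixed fraction of the uncertain links dropped. With one active weight per example, a random ordering of the users achieves this bound up to logarithms, in logarithmic time per example.

Three questions remain. The dependence on $\varepsilon$ may be improvable, although Section 3 shows that it cannot be removed from Theorem 1. For clicks we proved upper bounds only, since saturated clicks can carry less information than real values. Finally, Theorem 1 allows many active weights per example, but we do not have an efficient learner for that case.
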